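# The Rate–Distortion Function of Variational Information Bottleneck Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational information bottleneck network (VIBNet) multiplies each neuron by a Gaussian gate and pays $\log(1+\alpha)$ for a gate with signal-to-noise ratio $\alpha$. We ask how much a ReLU network must pay in total to fit a given function to error $\varepsilon$. For every smooth non-affine target and every depth $L\ge6$, the answer is of order $\log^2(1/\varepsilon)/L+\log^{3/2}(1/\varepsilon)$, with constants that depend on neither the target nor the dimension. The complexity of the target is almost free: at fixed accuracy and unrestricted depth, $k$ oscillations cost $\log\log k+O(1)$. The reason is that neurons with $\alpha=0$ can do nearly all of the computation. Consequently, in sufficiently deep and wide architectures, every near-minimizer of the VIBNet energy fits the target accurately and becomes a constant when it is pruned.

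## 1. Introduction

Dai, Zhu & Wipf (2018) compress neural networks by training them with multiplicative Gaussian noise. Starting from the information bottleneck, they derive an energy that adds the penalty $\sum\log(1+\alpha)$ to the expected loss. After training, they remove the neurons with small $\alpha$.

This energy is a rate–distortion Lagrangian, so it is natural to ask for the underlying curve. What is the smallest penalty compatible with error $\varepsilon$? If the penalty measures information, it should grow like $\log(1/\varepsilon)$, the cost of describing the output. If it counts the neurons doing useful work, it should grow like a power of $1/\varepsilon$ for hard Lipschitz targets, with an exponent that worsens with the dimension.

Neither guess is correct. We make three contributions:

1. We determine the curve up to absolute constants at every depth $L\ge6$. At unrestricted depth it is $\Theta(\log^{3/2}(1/\varepsilon))$. Both bounds hold for each individual smooth non-affine target.

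2. We determine, up to an additive constant, how the penalty grows with the frequency of a sinusoidal target. The growth is doubly logarithmic.

3. We deduce that, given enough width, pruning destroys the accuracy of every near-global minimizer of the energy as the depth grows or the regularization weakens.

## 2. Related Work

The penalty $\log(1+\alpha)$ also arises from automatic relevance determination, and is close to that of sparse variational dropout (Molchanov et al., 2017). The nearest precursor of our work is Neklyudov et al. (2019). They showed experimentally that layers of zero-mean weights can carry information in their variances, and can reach better variational objectives than sparse solutions. That observation is theirs. We determine how much such neurons can save and what must still be paid.

Dropout networks are universal approximators (Foong et al., 2020; Manita et al., 2022). Yao (2026) finds the optimal size exponent for Sobolev approximation under edge dropout at fixed or logarithmic depth. These works fix the noise level, whereas here each neuron chooses its noise level and pays for it. The least penalty needed to represent a function has been studied extensively for weight decay (Savarese et al., 2019; Ongie & Parhi, 2026). We know of no earlier result of this kind for the VIBNet penalty in nonlinear networks.

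Our proofs borrow several ideas. Counting activation patterns against the curvature of a target is standard for deterministic networks (Yarotsky, 2017). Repeatedly measuring and correcting an analog error goes back to Schalkwijk & Kailath (1966), and restoring an analog signal to a grid is central to hybrid computation (Sarpeshkar, 1998). We also use the usual encoding of decision lists (Rivest, 1987) by geometrically growing weights, and a stochastic version of the composition rule behind input convex networks (Amos et al., 2017).

## 3. Model Development

Let $x$ be a random point in the unit ball $\mathbb B\subset\mathbb R^d$, and let $g:\mathbb B\to[0,1]$ be the target. A VIBNet of depth $L$ computes

$$h_0=x,\qquad h_i=z_i\odot f_i(h_{i-1}),\qquad f_i(h)=(W_ih+b_i)_+,\qquad \hat y=w^\top h_L+b_y. \tag{1}$$

The gates $z_{i,j}\sim\mathcal N(\mu_{i,j},\sigma_{i,j}^2)$, with $\sigma_{i,j}>0$, are independent of each other and of $x$. There are no skip connections. Batch normalization with fixed statistics can be absorbed into $W_i$ and $b_i$. With $\alpha_{i,j}=\mu_{i,j}^2/\sigma_{i,j}^2$, the *rate* and *distortion* are

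$$R=\sum_{i,j}\log(1+\alpha_{i,j}),\qquad D=\mathbb E\,(\hat y-g(x))^2. \tag{2}$$

We call $\log(1+\alpha_{i,j})$ the *cost* of a neuron, and call the neuron *free* if $\alpha_{i,j}=0$.

Take $g(x)=\mathbb E[y\mid x]$, a unit-variance Gaussian likelihood, and a common bottleneck weight $\gamma$. The energy in equation (10) of Dai et al. (2018) is then, up to an additive constant,

$$\gamma\,(R+\lambda D),\qquad \lambda=L/(2\gamma). \tag{3}$$

This is the energy they train, after dropping a Jensen-gap term from their information bound.

Our object of study is

$$R_L(g,\varepsilon)=\inf\{R:\ \text{depth }L,\ D\le\varepsilon^2\},\qquad R_\infty=\inf_L R_L,$$

where all finite widths and all parameter values are allowed. We call $g$ *curved* if there is an open ball on which $g$ is $C^2$ and not affine, and on which the law of $x$ dominates a positive multiple of Lebesgue measure.

Throughout, $\ell=\log(1/\varepsilon)$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. Constants with subscript $g$ may depend on $g$ and the law of $x$.

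## 4. The Three-Halves Law

We begin with the lower bound.

**Proposition 1** *If $g$ is curved, there is $\varepsilon_g>0$ such that for all $\varepsilon\le\varepsilon_g$ and $1\le L\le\infty$,*

$$R_L(g,\varepsilon)\ \ge\ \frac1{25}\,\frac{\ell^2}{\min(L,\sqrt\ell)}.$$

*The same holds if $D$ is replaced by $\mathbb E\min\{(\hat y-g(x))^2,1\}$.*

The matching upper bound needs only Lipschitz continuity.

**Proposition 2** *Let $x$ have any law on $\mathbb B$, and let $g$ be $\Lambda$-Lipschitz with $\Lambda\ge3$. For all $\varepsilon\le1/10$ and $L\ge6$,*

$$R_L(g,\varepsilon)\ \le\ C\left(\frac{\ell^2}{\min(L,\sqrt\ell)}+\log\Lambda\right)+\log d.$$

*The bound is achieved by a network in which all but $O(\ell)$ neurons are free.*

Together these give our main result. For every curved Lipschitz target and all sufficiently small $\varepsilon$,

$$\boxed{\ R_L(g,\varepsilon)\ \asymp\ \frac{\log^2(1/\varepsilon)}{L}+\log^{3/2}(1/\varepsilon),\qquad 6\le L\le\infty.\ } \tag{4}$$

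The target and the dimension affect only how small $\varepsilon$ must be.

The exponent has a simple explanation. A free gate scrambles the sign and size of its input, but it transmits zero exactly. Free neurons can therefore run arbitrarily large lookup tables. What must be paid for is converting the resulting digits into an accurate real number.

Converting all $O(\ell)$ bits at once takes $O(\ell)$ neurons of cost $O(\ell)$ each. Alternatively, a running total can be refined in $n$ rounds, with free neurons measuring the error left by the previous round. A round then needs $O(\ell/n)$ neurons of cost $O(\ell/n)$, plus $O(\ell)$ to carry the total. The overall cost is of order $\ell^2/n+n\ell$, which is smallest at $n=\sqrt\ell$. Proposition 1 shows that no network improves on this order.

Curvature cannot be omitted. If a ReLU network computes $g$ exactly, then giving it gates $\mathcal N(1,c_g\varepsilon^2)$ yields $R_\infty\le C_g\ell$.

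The law (4) also holds for binary classification with log-odds $g$. There the excess cross-entropy lies between constant multiples of $\min\{(\hat y-g)^2,1\}$ and $(\hat y-g)^2$, so both propositions apply.

## 5. Analysis of Target Complexity

With enough depth, the dependence on $\Lambda$ becomes weaker still, and we can identify it sharply.

**Proposition 3** *Under the assumptions of Proposition 2,*

$$R_\infty(g,\varepsilon)\le C\ell^{3/2}+\log d+\log\log\Lambda. \tag{5}$$

*If $x$ is uniform on $[0,1]$ and $g_k(x)=\frac12(1+\sin2\pi kx)$ for an integer $k\ge3$, then for $\varepsilon\le1/10$,*

$$\log\log k-C\ \le\ R_\infty(g_k,\varepsilon)\ \le\ \log\log k+C\ell^{3/2}. \tag{6}$$

The lower bound comes from a limitation of free neurons. If every neuron is free, the average of a convex function of $\hat y$ over the gates is a convex function of $x$. A free network can follow many oscillations with high probability only by occasionally producing very large values. In our construction these excursions have second moment polynomial in $k$. One gate with $\alpha$ of order $\log k$ suffices to clip them, and it costs $\log\log k+O(1)$.

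## 6. Consequences for Pruning and Discussion

Fix a threshold $\tau>0$. *Pruning* deletes every neuron with $\alpha\le\tau$ and replaces the remaining gates by their means. A *near-minimizer* is a depth-$L$ network for which $R+\lambda D$ is at most twice its infimum over all widths and parameters.

**Proposition 4** *Let $g$ be curved and Lipschitz, let $L\ge6$, and put $\Psi=\log^2\lambda/\min(L,\sqrt{\log\lambda})$. For $\lambda\ge\lambda_g$ we have $\inf(R+\lambda D)\asymp\Psi$. Every near-minimizer has $D\le C\Psi/\lambda$, and at most $C\Psi/\log(1+\tau)$ of its neurons survive pruning. In particular:*

*(i) Fix $\gamma$ in (3) and let $L\to\infty$. Then $D\to0$, but for all large $L$ the pruned network is constant.*

*(ii) Fix $L$ and let $\lambda\to\infty$. Then $D=O(\lambda^{-1}\log^2\lambda)$, but the pruned network has distortion at least $c_{g,L,\tau}(\log\lambda)^{-8L}$, however its weights are fine-tuned.*

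These conclusions also apply to the global minimizers in any fixed architecture wide enough to contain the network of Proposition 2. They do not contradict Proposition 1 of Dai et al. (2018), whose conclusion that a neuron with $\alpha=0$ is uninformative assumes that the data term increases with its $\sigma$. Weight decay on $W_i$ and $w$ does not change the infimum, because their scale can be moved into the gates without changing any $\alpha$.

Our results concern the optimum of the energy. The constructions use enormous widths and dynamic ranges, and we make no claim that gradient descent finds them. They do show that a general guarantee for VIBNet pruning must use something beyond global optimality, such as limits on width or properties of the optimizer. The sharp constant in (4) and the behavior at depths below six remain open.

## Appendix A. Two Elementary Estimates

**Lemma 1** *Let $Z\sim\mathcal N(0,1)$. Then $\mathbb E|Z|^{-1/4}\le3$. If $r\ne0$, $s,S\ge0$ and $|m|\le s\sqrt S$, then*

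$$\mathbb E|r+m+sZ|^{-1/4}\le3(1+S)^{1/8}|r|^{-1/4}.$$

*Proof.* Suppose $a^2+s^2=1$ with $s>0$. The density of $a+sZ$ is at most $1$ on $[-\frac14,\frac14]$. This is immediate if $s\ge2^{-1/2}$. Otherwise $a$ is at distance at least $0.45$ from the interval, and a Gaussian density at distance $u$ from its mean is at most $1/(u\sqrt{2\pi e})$. Hence

$$\mathbb E|a+sZ|^{-1/4}\le4^{1/4}+\int_{-1/4}^{1/4}|t|^{-1/4}dt<3.$$

By scaling, $\mathbb E|a+sZ|^{-1/4}\le3(a^2+s^2)^{-1/8}$ in general, the case $s=0$ being trivial. For $a=r+m$ we have $|r|\le|a|+s\sqrt S\le\sqrt{(1+S)(a^2+s^2)}$, which gives the claim. □

**Lemma 2** *If $g$ is curved, there is a cube $Q$, with an edge direction $e$, on which the law of $x$ dominates a positive multiple of the uniform law and which has the following property. For every affine $A$ and every segment in $Q$ parallel to $e$, the part of the segment where $|g-A|\le t$ has length at most $C_g\sqrt t$. Consequently, for $x$ uniform on $Q$,*

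$$\sup_A\ \mathbb E|g(x)-A(x)|^{-1/4}<\infty.$$

*Proof.* This is the van der Corput sublevel argument. Choose $Q$ and $e$ so that $|\partial_e^2g|\ge\kappa>0$ on $Q$, and restrict $\psi=g-A$ to the segment. The set where $|\psi'|\le\sqrt{\kappa t}$ has length at most $2\sqrt{t/\kappa}$. On each of the at most two remaining intervals, the same bound holds for the set where $|\psi|\le t$. Fubini's theorem gives $\mathbb P(|g-A|\le t)\le C_g\sqrt t$, and the moment bound follows by integration. □

## Appendix B. Proof of Proposition 1

Take a network of finite depth $L$ with $\mathbb E\min\{(\hat y-g)^2,1\}\le\varepsilon^2$. From now on let $x$ be uniform on the cube of Lemma 2. By Markov's inequality, $|\hat y-g|\le C_g\varepsilon$ with probability at least $1/2$ when $\varepsilon$ is small. Thus

$$\mathbb E|\hat y-g(x)|^{-1/4}\ge c_g\,e^{\ell/4}. \tag{7}$$

We bound the same expectation from above.

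**Two thresholds.** Let $i_0$ be the last layer whose total cost is at most $\ell$, with $i_0=0$ if there is none. The number $n=L-i_0$ of later layers satisfies $n\le\min(L,R/\ell)$. For $\beta>0$, let $H$ be the set of neurons in these later layers whose cost exceeds $\beta$. Then $|H|\le R/\beta$.

Let $S_i$ be the sum of $\alpha_{i,j}$ over the neurons of layer $i$ outside $H$. Using $1+\sum\alpha\le\prod(1+\alpha)$ and $\alpha\le(1+\alpha)\log(1+\alpha)$, we get

$$1+S_{i_0}\le e^\ell\quad(\text{if }i_0\ge1),\qquad 1+S_i\le e^\beta(1+R)\quad(i>i_0). \tag{8}$$

**Freezing the pattern on $H$.** For $\pi\in\{0,1\}^H$, set $h^\pi_{i_0}=h_{i_0}$, and for $i>i_0$ set

$$h^\pi_{i,j}=\begin{cases}z_{i,j}\,\pi_{i,j}\,(W_ih^\pi_{i-1}+b_i)_j,&(i,j)\in H,\\ h_{i,j},&(i,j)\notin H.\end{cases}$$

The second case uses the activation of the original network. Let $\hat y_\pi=w^\top h^\pi_L+b_y$. When $\pi$ records which neurons of $H$ have positive preactivation, induction gives $\hat y_\pi=\hat y$. Therefore

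$$|\hat y-g|^{-1/4}\le\sum_\pi|\hat y_\pi-g|^{-1/4}. \tag{9}$$

Fix $\pi$ and condition on the gates in $H$. Unrolling the linear recursion gives

$$\hat y_\pi=A(x)+\sum_{i=\max(i_0,1)}^L\Delta_i,\qquad \Delta_i=\sum_{j:(i,j)\notin H}c_{i,j}\,z_{i,j}\,f_{i,j}(h_{i-1}).$$

The affine function $A$ and the coefficients $c_{i,j}$ depend only on $\pi$ and the conditioned gates.

Given also $x$ and the gates of all layers before $i$, the variable $\Delta_i$ is Gaussian, with mean $m=\sum_jc_{i,j}\mu_{i,j}f_{i,j}$ and variance $s^2=\sum_jc_{i,j}^2\sigma_{i,j}^2f_{i,j}^2$. Cauchy–Schwarz gives $|m|\le s\sqrt{S_i}$. We may therefore remove $\Delta_L,\Delta_{L-1},\dots$ one at a time by Lemma 1, and then apply Lemma 2 to $A-g$. With (8) and (9), this yields

$$\mathbb E|\hat y-g|^{-1/4}\le C_g\,2^{R/\beta}\,e^{\ell/8}\Big[3\,e^{\beta/8}(1+R)^{1/8}\Big]^n.$$

Comparing with (7) and taking logarithms,

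$$\ell-C_g\le\frac{6R}{\beta}+n\big(\beta+9+\log(1+R)\big). \tag{10}$$

**Choosing $\beta$.** Put $N=\min(L,\sqrt\ell)$. We may assume $R\le\ell^2/N$, since otherwise we are done. Then $n\le\min(L,R/\ell)\le N$. Taking $\beta=\ell/(2N)$ in (10) gives

$$\frac{12RN}{\ell}\ge\frac\ell2-C_g-\sqrt\ell\,\big(9+\log(1+\ell^2)\big)\ge\frac{12\ell}{25}$$

for all large $\ell$, uniformly in $L$. The case $L=\infty$ follows by taking the infimum over depths. □

## Appendix C. Proof of Proposition 2

Set

$$n=\min\big(\lfloor(L-2)/4\rfloor,\lfloor\sqrt\ell\rfloor\big),\qquad m=L-4n-2,\qquad p=\lceil n^{-1}\log_2(8/\varepsilon)\rceil,\qquad q=2^p.$$

Then $n\asymp\min(L,\sqrt\ell)$, $p\ge\sqrt\ell$, $np=O(\ell)$ and $q^{-n}\le\varepsilon/8$. Let $\delta=\varepsilon^{C_0}$, where the absolute constant $C_0\ge1$ is chosen at the end. The constants in our bounds on failure probabilities do not depend on $C_0$.

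### C.1 Building blocks

A *signal* at layer $i$ is an affine function of $h_i$. Subnetworks are placed side by side. The letter $\xi$ always denotes a fresh free gate with law $\mathcal N(0,1)$.

A gate of *tolerance* $\eta\le1/2$ has mean $1$ and $\alpha=2\eta^{-2}\log(2/\delta)$. It lies in $[1-\eta,1+\eta]$ except with probability at most $\delta$, and it costs $O(\log(1/\eta)+\log\ell)$.

A pair of signals $(U_0,U_1)$ *displays* the bit $B$ if $|U_B|\ge4|U_{1-B}|+4$.

**Lookup.** Suppose that signals $u_1,\dots,u_K$ and an index $J$ satisfy, for some $A\ge1$,

$$|u_k|\le A\ \ (k<J),\qquad |u_J|\ge1/A,\qquad u_k=0\ \ (k>J). \tag{11}$$

Let $M=20A^2$. For any $\chi:\{1,\dots,K\}\to\{0,1\}$, the pair

$$U_c=\sum_{k:\chi(k)=c}M^ku_k,\qquad c\in\{0,1\}, \tag{12}$$

displays $\chi(J)$. Indeed, the term $k=J$ has magnitude at least $20AM^{J-1}$, while the magnitudes of the others sum to at most $2AM^{J-1}$.

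**Decoder.** Six neurons in three layers compute

$$V=z_1(U_0)_++z_2(-U_0)_+-z_3(U_1)_+-z_4(-U_1)_+,\qquad \tilde B=z_6\,(1-z_5V_+)_+. \tag{13}$$

Suppose the pair displays $B$ and all six gates lie in $[\frac12,\frac32]$. Then $V\ge2$ if $B=0$, and $V<0$ if $B=1$. In both cases $\tilde B=z_6B$.

### C.2 Reading the input with free neurons

Let $\rho=(\varepsilon/(32\Lambda))^2$, and let $\mathcal V\subset\mathbb B$ be a $\rho$-net of $\mathbb B$ of size $N_0\le(3/\rho)^d$. For $v\in\mathcal V$ put

$$\phi_v(x)=v^\top(x-v)+s,$$

where $s\in[2\rho,3\rho]$. Then $\phi_v\le1$ on $\mathbb B$. Call $v$ *active* if $\phi_v(x)>0$. Let $\kappa=\delta\rho/N_0$. By averaging over $s$, we can fix $s$ so that

$$\mathbb P\big(0<\phi_v(x)<\kappa\text{ for some }v\big)\le\delta. \tag{14}$$

The *shell* of $v$ is $\lfloor|v|/\rho\rfloor$. Its *label* is the largest element of $\{0,q^{-n},\dots,1-q^{-n}\}$ not exceeding $g(v)$. Group the net points by shell and label, and number the groups $1,\dots,K$ in order of nondecreasing shell. Then $K\le(1+1/\rho)q^n=(\Lambda/\varepsilon)^{O(1)}$.

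The net point $v_0$ nearest to $x$ is active, since $\phi_{v_0}(x)\ge s-\rho$. Let $J(x)$ be the last group containing an active point, and let $T(x)$ be its label. An active point $v$ of this group has $|v|\ge|v_0|-\rho\ge|x|-2\rho$, so

$$|x-v|^2=|x|^2-|v|^2-2(\phi_v(x)-s)\le10\rho.$$

It follows that

$$|T(x)-g(x)|\le\Lambda\sqrt{10\rho}+q^{-n}\le\varepsilon/4. \tag{15}$$

**Lemma 3** *Let $F(x)=\big(\sum_vc_v^2\,\phi_v(x)_+^2\big)^{1/2}$, $i\ge1$ and $t>0$. Some free network has a signal at layer $i$ whose law given $x$ is that of $F(x)\zeta$, where $\mathbb E\zeta^2=1$ and $\mathbb P(|\zeta|<t)\le t$.*

*Proof.* Start with $\sum_vc_v\xi_v\phi_v(x)_+$, and apply $i-1$ layers of the form $u\mapsto\xi u_++\xi'(-u)_+$. Given $x$, the result is distributed as $F(x)$ times a product of $i$ independent standard Gaussians. Add $N$ independent copies and divide by $\sqrt N$. A standard Gaussian satisfies $\mathbb P(|Z|\le t)\le0.8t$, so by the central limit theorem a large $N$ suffices. □

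Let $F_k(x)^2$ be the sum of $\phi_v(x)_+^2$ over group $k$. Apply Lemma 3 to each $F_k$ with $t=\delta$, obtaining signals $u_k$. We have $F_k=0$ for $k>J$ and $\sum_kF_k^2\le N_0$. Outside the event in (14), we also have $F_J\ge\kappa$. By Chebyshev's inequality, (11) holds with $A=1/(\kappa\delta)$ except with probability $3\delta$. The lookup (12) now gives:

> **(∗)** At any layer $i\ge m+1$, a free network can display any prescribed binary digit of $T(x)$ with failure probability $O(\delta)$, using signals of $L^2$ norm at most $\Gamma$.

Here we may take $\Gamma=KM^K\sqrt{N_0}$, so that

$$\log\log\Gamma\le\log d+O(\ell+\log\Lambda). \tag{16}$$

### C.3 Building the output in $n$ rounds

Write $T=\sum_{r=1}^n\nu_rq^{-r}$ with digits $\nu_r\in\{0,\dots,q-1\}$, and let $T_r$ be the sum of the first $r$ terms. We construct signals $a_r$ at layers $m+4r$ such that, unless a failure has occurred,

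$$|a_r-T_r|\le q^{-r}/4. \tag{17}$$

Start with $a_0=T_0=0$. In round $r$, put $\Delta=q^{-r}/16$ and assume (17) for $r-1$. In particular $a_{r-1}\in[-\frac14,\frac54]$.

**Measure.** Take an increasing grid $(t_k)$ in $[-2,2]$ with spacing $\Delta$, extending beyond both ends of $[-\frac14,\frac54]$. By averaging, choose its offset so that $a_{r-1}$ lies within $\delta\Delta$ of the grid with probability at most $2\delta$. One free layer computes $u_k=\xi_k(a_{r-1}-t_k)_+$. Let $I$ be the last index with $t_I<a_{r-1}$. Except with probability $O(\delta)$, condition (11) holds with index $I$ and $A=1/(\delta^2\Delta)$.

Let $\bar t_k$ be the multiple of $q^{1-r}$ nearest to $t_k$, with ties broken downward, and define

$$e(k)=\lfloor(\bar t_k-t_k)/\Delta\rfloor+8q\ \in\ \{0,\dots,16q-1\}.$$

Since $|t_I-T_{r-1}|\le q^{1-r}/4+\Delta<q^{1-r}/2$, we have $\bar t_I=T_{r-1}$. Hence

$$\big|a_{r-1}+\Delta(e(I)-8q)-T_{r-1}\big|\le2\Delta. \tag{18}$$

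**Decode.** At layer $m+4r-3$, display the $p+4$ bits of $e(I)$ by (12), and the $p$ bits of $\nu_r$ by (∗). Apply (13) to each bit, with gates of tolerance $1/(32q)$. Summing with binary weights gives signals $\tilde e$ and $\tilde\nu$ at layer $m+4r$ with

$$|\tilde e-e(I)|\le1/2,\qquad|\tilde\nu-\nu_r|\le1/32.$$

**Carry.** In parallel, pass $a_{r-1}+1\in[\frac34,\frac94]$ through a chain of four neurons of tolerance $\eta=q^{-n}/1000$, and subtract $1$. The result $\tilde a$ satisfies $|\tilde a-a_{r-1}|\le12\eta\le\Delta$.

Now set

$$a_r=\tilde a+\Delta(\tilde e-8q)+q^{-r}\tilde\nu.$$

By (18), $|a_r-T_r|\le2\Delta+\Delta+\Delta/2+\Delta/2=q^{-r}/4$. This proves (17).

The rounds use $O(np)=O(\ell)$ non-free neurons and fail with total probability $O(\ell\delta)$. Their cost is

$$n\cdot O\big(p(p+\log\ell)+\ell\big)=O(\ell^2/n).$$

### C.4 Clipping the failures

On the failure event $a_n$ may be huge. Within a round, the number of neurons and the weights, excluding those supplied by (∗), are at most $\exp(\varepsilon^{-O(1)})$. Each gate is independent of its input and has $L^2$ norm at most $2$. Therefore

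$$\|a_r\|_2\le\exp(\varepsilon^{-O(1)})\,(1+\|a_{r-1}\|_2+\Gamma),$$

and so $\log(2+\|a_n\|_2)\le\varepsilon^{-O(1)}+\log\Gamma$.

The last two layers compute

$$\hat y=z'\big(3-z\,(2-a_n)_+\big)_+-1.$$

The gate $z'$ has tolerance $\eta$. The gate $z$ has mean $1$ and

$$\alpha=2\eta^{-2}\log(2/\delta)+4\log(2+\|a_n\|_2).$$

It too lies within $\eta$ of $1$ except with probability $\delta$, and it costs at most $O(\ell)+\log\log\Gamma$.

If no failure occurs, then $|\hat y-a_n|\le5\eta$, and (15) and (17) give $|\hat y-g|\le\varepsilon/2$. In every case,

$$|\hat y-g|\le2+3|z'|+|z'|\,(-z)_+\,|2-a_n|.$$

On the negative axis, the density of $z$ is at most $e^{-\alpha/2}$ times that of $\mathcal N(0,1/\alpha)$. Hence $\mathbb E(-z)_+^2\le e^{-\alpha/2}$. By independence, the last term above has second moment at most $2\delta$. Applying Cauchy–Schwarz to the other terms on the failure event gives

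$$D\le\varepsilon^2/4+O(\sqrt{\ell\delta}).$$

This is at most $\varepsilon^2$ when $C_0$ is large enough. The total rate is

$$R\le O(\ell^2/n)+\log\log\Gamma, \tag{19}$$

and (16) completes the proof. □

## Appendix D. Proof of Proposition 3

### D.1 Upper bounds

By (19), it suffices to establish (∗) for large $m$ with $\log\Gamma=O(d\log(\Lambda/\varepsilon))$. We use a free network that erases large signals and preserves small ones. Like a gambler's doubling strategy, it repeats a bet until it wins.

**Lemma 4** *For $0<\delta'<1/2$ there are $t=O(\log(1/\delta'))$, $A_1=(1/\delta')^{O(1)}$, and a free network of depth $2t$ mapping $s_0$ to $s_t$ such that, given $s_0$:*

*(a) $\mathbb Es_t^2\le2^ts_0^2$;*

*(b) if $|s_0|\ge A_1$, then $s_t=0$ except with probability $2\delta'$;*

*(c) if $|s_0|\le1/A_1$, then $|s_t|\ge|s_0|/A_1$ except with probability $2\delta'$.*

*Proof.* One step $s\mapsto s'$ takes two layers:

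$$a=\xi_1s_++\xi_2(-s)_+,\qquad u=\xi_3(s-1)_++\xi_4(-s-1)_+,$$
$$s'=\xi_5(u+a)_++\xi_6(u-a)_+.$$

Given $s$, the variables $a\sim\mathcal N(0,s^2)$ and $u\sim\mathcal N(0,(|s|-1)_+^2)$ are independent. Thus $\mathbb Es'^2\le2s^2$, which proves (a).

Zero is absorbing. If $0<|s|\le1$, then $u=0$ and $s'\ne0$ almost surely. If $|s|\ge2$, then

$$\mathbb P(s'=0)=\mathbb P(u\le-|a|)\ge\pi^{-1}\arctan(1/2)>1/7.$$

For $s\ne0$, two applications of $\mathbb E|Z|^{-1/4}\le3$ give

$$\mathbb E\big[|s'|^{-1/4};\,s'\ne0\big]\le3\,\mathbb E\big[|u+a|^{-1/4}+|u-a|^{-1/4}\big]\le18\,|s|^{-1/4}.$$

Iterating and applying Markov's inequality, $\mathbb P(0<|s_j|<r)\le18^j(r/|s_0|)^{1/4}$.

Take the least $t$ with $(6/7)^t\le\delta'$, and let $A_1=2(t\,18^t/\delta')^4$. In case (b),

$$\mathbb P(s_t\ne0)\le(6/7)^t+t\,18^t(2/A_1)^{1/4}\le2\delta'.$$

In case (c) we may assume $s_0\ne0$. The probability that $|s_j|>1$ for some $j<t$ is at most $2^t/A_1^2\le\delta'$. Outside this event $s_t\ne0$ almost surely. Finally, $\mathbb P(0<|s_t|<|s_0|/A_1)\le18^tA_1^{-1/4}\le\delta'$. □

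Keep the notation of C.2, and put $\delta'=\delta/K$ and $\theta=\kappa\delta'/A_1$. For each group $k$, Lemma 3 provides a signal $s_0^{(k)}$ with conditional law $G_k(x)\zeta$, where $\mathbb P(|\zeta|<\delta')\le\delta'$ and

$$G_k^2=\theta^2F_k^2+\theta^{-2}\sum_{j>k}F_j^2.$$

Except with probability $O(\delta)$, we have $\kappa\le F_J\le\sqrt{N_0}\le1/\kappa$, and all the factors $|\zeta|$ lie in $[\delta',1/\delta']$. On this event,

$$|s_0^{(k)}|\ge A_1\ \ (k<J),\qquad A_1\theta^2\le|s_0^{(J)}|\le1/A_1,\qquad s_0^{(k)}=0\ \ (k>J).$$

Apply Lemma 4 to each signal. Except with probability $O(\delta)$, only $s_t^{(J)}$ is nonzero, and $|s_t^{(J)}|\ge\theta^2$. So the pair

$$U_c=4\theta^{-2}\sum_{k:\chi(k)=c}s_t^{(k)}$$

displays $\chi(J)$, and it can be placed at any layer beyond $2t$. Its $L^2$ norms are at most $\Gamma=4\theta^{-3}K2^{t/2}\sqrt{N_0}$, and $\log\Gamma=O(d\log(\Lambda/\varepsilon))$.

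Choose $L$ so that $n=\lfloor\sqrt\ell\rfloor$ and $m\ge2t$. Then (19) gives (5). Taking $d=1$ and $\Lambda=\pi k$ gives the upper bound in (6).

### D.2 Lower bound

Take a network with $D\le1/100$ for $g_k$. Absorb each $\sigma_{i,j}$ into the outgoing weights, so that all gates have variance $1$. Replace ReLU by a sufficiently close softplus, so that $D\le1/81$. This activation is positive and convex with bounded first and second derivatives, which justifies the differentiations below.

Let $S=\sum\alpha_{i,j}$. Write $\mathbb E_\mu$ for expectation over the gates, and $\mathbb E_0$ for expectation when all their means are set to zero. The likelihood ratio in either direction has second moment $e^S$. So for $X\ge0$,

$$(\mathbb E_\mu X)^2\le e^S\,\mathbb E_0X^2,\qquad(\mathbb E_0X)^2\le e^S\,\mathbb E_\mu X^2. \tag{20}$$

**A convexity inequality.** Let $\varphi(t)=\sqrt{1+t^2}$ and $U(x)=\mathbb E_0\varphi(\hat y(x))$. We claim that

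$$U''(x)\ge\mathbb E_0\big[\varphi''(\hat y(x))\,\hat y'(x)^2\big]. \tag{21}$$

Define, working backward,

$$\Phi_L(h)=\varphi(w^\top h+b_y),\qquad\bar\Phi_i(f)=\mathbb E_0\Phi_i(z_i\odot f),\qquad\Phi_{i-1}=\bar\Phi_i\circ f_i.$$

If $\Phi_i$ is convex, then $\bar\Phi_i$ is convex and even in each coordinate. Its partial derivatives are therefore nonnegative on the positive orthant. Each $f_{i,j}$ is positive and convex, so the chain-rule terms $\partial_j\bar\Phi_i\,\nabla^2f_{i,j}$ are positive semidefinite. Discarding them gives

$$v^\top\nabla^2\Phi_{i-1}(h)\,v\ \ge\ \mathbb E_0\big[\tilde v^\top\nabla^2\Phi_i(z_i\odot f_i(h))\,\tilde v\big],\qquad\tilde v=z_i\odot\partial_vf_i(h).$$

In particular $\Phi_{i-1}$ is convex. Iterating from $\Phi_0=U$ proves (21).

**Counting oscillations.** Let $F(x)$ be the $\mathbb E_\mu$-average of $\hat y(x)$ clipped to $[0,1]$. Then $F$ is Lipschitz and $\|F-g_k\|_2\le1/9$. Since $\varphi''\ge1/3$ on $[0,1]$, (20) and (21) give $F'^2\le3e^SU''$ almost everywhere. Also $\int_0^1U\le2e^{S/2}$ by (20).

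Let $\omega(x)=\sin^2\pi x$. Integrating by parts twice,

$$\int_0^1\omega F'^2\le3e^S\int_0^1\omega''U\le12\pi^2e^{3S/2}.$$

On the other hand, $\int_0^1g_k\,\omega\sin(2\pi kx)\,dx=1/8$. Cauchy–Schwarz and one integration by parts give

$$\Big(\int_0^1\omega F'^2\Big)^{1/2}\ge\int_0^1F'\omega\cos(2\pi kx)\,dx\ge2\pi k\Big(\frac18-\frac19\Big)-\pi.$$

Hence $k\le Ce^{3S/4}$, and $R\ge\log(1+S)\ge\log\log k-C$. □

## Appendix E. Proof of Proposition 4

Proposition 2 with $\varepsilon=\lambda^{-1/2}$ gives $\inf(R+\lambda D)\le C\Psi$ for large $\lambda$. Conversely, any network has either $\lambda D\ge\sqrt\lambda$ or $R\ge R_L(g,\lambda^{-1/4})$. Proposition 1 then gives the matching lower bound.

A near-minimizer therefore has $R\le C\Psi$ and $D\le C\Psi/\lambda$. Each surviving neuron costs more than $\log(1+\tau)$, which bounds their number $N$.

In case (i), $N\le C_{\gamma,\tau}\log^{3/2}L<L$ for large $L$. Some layer is removed entirely, so the output no longer depends on $x$.

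In case (ii), $N\le C_\tau\log^2\lambda$. A deterministic ReLU network of depth $L$ with $N$ neurons has at most $(N+1)^L$ affine pieces on any line, because each layer splits each piece into at most $N+1$. By Lemma 2, for $x$ uniform on $Q$,

$$\mathbb P(|\hat y-g|\le t)\le C_g(N+1)^L\sqrt t.$$

Choosing $t$ to make the right side $1/2$ shows that the distortion is at least $c_g(N+1)^{-4L}$, whatever the weights. □
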